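# An elementary proof of the Bayesian/frequentist duality under Neyman orthogonality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabbagh and Stephens (2026) show that the Bayesian bootstrap posterior for a targeted parameter, computed from an orthogonal score with a plug-in nuisance estimate, asymptotically matches the sampling distribution of the frequentist estimator. Their proof rests on the exchangeable bootstrap theorems for Glivenko–Cantelli and Donsker classes. We give a short proof, under the same assumptions, that uses neither theorem and no multiplier inequality or multiplier central limit theorem for processes. Given the data, the plug-in error in the score is a single fixed function, so Chebyshev's inequality controls its effect. Splitting the sample at random shows that the relevant variance vanishes. The posterior converges in probability. The original statement says "almost surely"; we show by example that this is false under the stated assumptions, and give additional conditions under which it holds.

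## 1. Introduction

Let a parameter $\theta_0\in\Theta\subset\mathbb R^p$ be identified by the moment condition
$$E_{P_O}\{m(O;\theta_0,h_0)\}=0,$$
where $h_0$ is an unknown, possibly infinite-dimensional, nuisance parameter. A two-step Bayesian analysis computes an estimate $\hat h$ once, and then solves the sample moment equation repeatedly under the Dirichlet weights of the Bayesian bootstrap (Rubin, 1981). The main result of Sabbagh and Stephens (2026, Theorem 2) justifies this procedure for Neyman orthogonal scores. It gives linear expansions of the frequentist estimator and of a posterior draw, and concludes that the two have the same Normal limit after centring and scaling.

The difficulty is to show that replacing $h_0$ by $\hat h$ has a negligible effect on the *weighted* score. The usual approach controls the weighted empirical process uniformly over a class of functions. Sabbagh and Stephens (2026) do so by invoking the exchangeable bootstrap central limit theorem (Præstgaard and Wellner, 1993). In related problems, Ma and Kosorok (2005) work with empirical processes carrying independent multipliers, while Cheng and Huang (2010) use symmetrization and a multiplier inequality, as do Lin and Han (2026) for cross-fitted estimators.

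Closest to our argument are Ray and van der Vaart (2021) and Yiu et al. (2025), who study explicit weighted averages by conditioning on the data and representing the weights through exponential variables. Those conditional arguments assume at least a square-integrable envelope, which the present assumptions do not provide.

We show that neither an envelope condition nor a limit theorem for the weighted score process is needed. It is enough that one number, the empirical mean square of the centred plug-in error, tends to zero, and a few lines derive this from the Donsker assumption. Beyond the assumptions, the proof uses only the mean value theorem and elementary probability. The individual devices are classical and are credited where they appear. Our contribution is their combination into a short, complete proof.

We depart from the original statement in one respect. Its parenthetical "almost surely" is correct for the leading term of the posterior expansion, but for the posterior itself it must be read as "in probability". Section 4 shows that this correction is unavoidable.

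## 2. Targeting Parameters of Interest

### 2.1 Notation

The observations $O_1,O_2,\ldots$ are i.i.d. with law $P=P_O$. The weights have law $P_W$ and are independent of the data, and $P_{OW}$ is the joint law. We write
$$Pf=\int f\,dP,\qquad P_nf=\frac1n\sum_{i=1}^nf(O_i),\qquad P_n^wf=\sum_{i=1}^nw_{in}f(O_i).$$
If $f$ depends on the data, it is held fixed in the integral $Pf$. The Euclidean norm of a vector or matrix is $|\cdot|$, and $\|Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf|$. The usual measurability conventions are recorded in section S.1.

A class $\mathcal F$ is *Glivenko–Cantelli* if $\|P_n-P\|_{\mathcal F}\to0$ almost surely. Of a *Donsker* class we use only that its members are square integrable and that the ordinary empirical process is asymptotically equicontinuous (van der Vaart and Wellner, 1996, §2.1.2). That is, whenever $k_n\to\infty$ and $r_n\to0$,
$$\sup\left\{\sqrt{k_n}\,|(P_{k_n}-P)(f-g)|:\ f,g\in\mathcal F,\ P|f-g|^2\le r_n\right\}\to0\quad\text{in probability}.\tag{1}$$

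### 2.2 Weights and Subsamples

As in the original theorem, $(w_{1n},\ldots,w_{nn})\sim\mathrm{Dir}(1,\ldots,1)$. We may therefore take $w_{in}=\xi_i/(n\bar\xi_n)$, where $\xi_1,\xi_2,\ldots$ are i.i.d. standard exponential variables and $\bar\xi_n$ is the mean of the first $n$. Then
$$P_n^w=Q_n/\bar\xi_n,\qquad Q_nf=\frac1n\sum_{i=1}^n\xi_if(O_i),\qquad \bar\xi_n\to1\ \text{ almost surely}.\tag{2}$$

We twice use the following fact. If observations are selected according to labels that are independent of the data, then, given the labels, the selected observations are again an i.i.d. sample from $P$. The Glivenko–Cantelli property and (1) thus apply to such subsamples.

## 3. Non-parametric Assumptions and the Duality

### 3.1 Problem formulation and assumptions

The nuisance space $\mathcal H$ is a convex subset of a normed space, and $\hat h$ is computed from the data before the weights are drawn. The $\mathbb R^p$-valued score is differentiable in $\theta$, with Jacobian $\dot m$. Put
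$$m_0=m(\cdot;\theta_0,h_0),\quad \hat m=m(\cdot;\theta_0,\hat h),\quad M=P\dot m(\cdot;\theta_0,h_0),\quad V=P(m_0m_0^\top).$$
Here $Pm_0=0$ and $M$ is invertible. Set $\Sigma=M^{-1}VM^{-\top}$. The estimator $\hat\theta_n$ and the posterior draw $\hat\theta_{n,BB}$ satisfy
$$P_nm(\cdot;\hat\theta_n,\hat h)=0,\qquad P_n^wm(\cdot;\hat\theta_{n,BB},\hat h)=0.$$
The assumptions, and their numbering, are those of Sabbagh and Stephens (2026).

**Assumption 1.** $\|\hat h-h_0\|_{\mathcal H}\to0$ in probability.

**Assumption 2.** Both $\hat\theta_n$ and $\hat\theta_{n,BB}$ tend to $\theta_0$ in $P_{OW}$-probability.

**Assumption 3.** For each $h\in\mathcal H$, the map $t\mapsto Pm\{\cdot;\theta_0,h_0+t(h-h_0)\}$ has derivative zero at $t=0$.

**Assumption 4.** For some neighbourhood $U=\{|\theta-\theta_0|<\delta_1,\ \|h-h_0\|_{\mathcal H}<\delta_2\}$, the functions $\dot m(\cdot;\theta,h)$ with $(\theta,h)\in U$ form a Glivenko–Cantelli class. The map $(\theta,h)\mapsto P\dot m(\cdot;\theta,h)$ is continuous.

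**Assumption 5.** For some $\delta>0$, the functions $m(\cdot;\theta_0,h)$ with $\|h-h_0\|_{\mathcal H}<\delta$ form a Donsker class. Moreover, $P|m(\cdot;\theta_0,h)-m_0|^2\to0$ as $h\to h_0$.

**Assumption 6.** $\sqrt n\,P\hat m\to0$ in probability.

As in the original argument, Assumption 3 matters only as a means of verifying Assumption 6.

### 3.2 Asymptotic Properties

With probability tending to one, $(\hat\theta_n,\hat h)$ and $(\hat\theta_{n,BB},\hat h)$ lie in $U$. The mean value theorem, applied to each coordinate of the estimating equations, then gives
$$0=\sqrt n\,P_n\hat m+M_n\sqrt n(\hat\theta_n-\theta_0),\qquad 0=\sqrt n\,P_n^w\hat m+M_n^w\sqrt n(\hat\theta_{n,BB}-\theta_0).\tag{3}$$
Each row of $M_n$ is the corresponding row of $P_n\dot m(\cdot;\theta,\hat h)$ at some $\theta$ between $\theta_0$ and $\hat\theta_n$. The matrix $M_n^w$ is formed in the same way from $P_n^w$ and $\hat\theta_{n,BB}$. Three lemmas treat the Jacobians, the plug-in error and the leading term.

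**Lemma 1.** *Under Assumption 4, $\sup_U|(P_n^w-P)\dot m(\cdot;\theta,h)|\to0$ almost surely. If Assumptions 1 and 2 also hold, then $M_n\to M$ and $M_n^w\to M$ in probability.*

*Proof.* Let $\mathcal F$ be the class in Assumption 4 with each function centred at its mean, and let $F=\sup_{f\in\mathcal F}|f|$. Since
$$F(O_n)/n\le\|P_n\|_{\mathcal F}+\|P_{n-1}\|_{\mathcal F}\to0\quad\text{almost surely},$$
the second Borel–Cantelli lemma gives $\sum_nP(F>n)<\infty$, so $PF<\infty$.

Given $\eta>0$, choose a step function $\phi=\sum_{j=1}^Kc_j1_{A_j}$ with $E|\xi_1-\phi(\xi_1)|\le\eta$. Then
$$\|Q_n\|_{\mathcal F}\le\sum_{j=1}^K|c_j|\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i\le n:\ \xi_i\in A_j}f(O_i)\Big|+\frac1n\sum_{i=1}^n|\xi_i-\phi(\xi_i)|F(O_i).$$
Each supremum tends to zero almost surely, by the Glivenko–Cantelli property applied to a subsample. By the strong law, the last term has a limit of at most $\eta PF$. Letting $\eta\downarrow0$ and using (2) proves the first claim.

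The same uniform convergence holds for $P_n$ by assumption. Consistency and the continuity of $P\dot m$ now give the second claim. ∎

**Lemma 2.** *Under Assumptions 1, 5 and 6, both $\sqrt n\,P_n(\hat m-m_0)$ and $\sqrt n\,P_n^w(\hat m-m_0)$ tend to zero in probability.*

*Proof.* We argue one coordinate at a time. Let $f_h$ be $m(\cdot;\theta_0,h)-m_0$ minus its mean, and put $\hat f=f_{\hat h}$. Since $\hat m-m_0=\hat f+P\hat m$, Assumption 6 allows us to replace $\hat m-m_0$ by $\hat f$.

Choose constants $\rho_n\to0$ with $\Pr(\|\hat h-h_0\|_{\mathcal H}>\rho_n)\to0$, and let $\mathcal F_n=\{f_h:\|h-h_0\|_{\mathcal H}\le\rho_n\}$. By Assumption 5 and (1), for every $\eta>0$,
$$\alpha_n(\eta):=\max_{n/3\le k\le n}\Pr\big(\sqrt k\,\|P_k\|_{\mathcal F_n}>\eta\big)\to0.$$
Taking $k=n$ shows that $\sqrt n\,P_n\hat f\to0$ in probability.

Given the data, $\hat f$ is fixed. Hence
$$\sqrt n(Q_n-P_n)\hat f=n^{-1/2}\sum_{i=1}^n(\xi_i-1)\hat f(O_i)$$
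has conditional mean zero and conditional variance $s_n^2=P_n\hat f^2$. By Chebyshev's inequality and (2), it remains only to show that $s_n\to0$ in probability.

Draw fair signs $\epsilon_i$, independent of each other and of the data, and let $T_n=n^{-1/2}\sum_{i=1}^n\epsilon_i\hat f(O_i)$. This is a difference of sums over two subsamples, so
$$\Pr(|T_n|>\eta)\le\Pr(\hat f\notin\mathcal F_n)+2\Pr\{\mathrm{Bin}(n,\tfrac12)<n/3\}+2\alpha_n(\eta/2)\to0.$$
Therefore $\pi_n=\Pr(|T_n|>\eta\mid\text{data})$ tends to zero in probability. Expanding the powers gives $E(T_n^2\mid\text{data})=s_n^2$ and $E(T_n^4\mid\text{data})\le3s_n^4$. By the Cauchy–Schwarz inequality,
$$s_n^2\le\eta^2+E\big(T_n^2\,1\{|T_n|>\eta\}\mid\text{data}\big)\le\eta^2+s_n^2\sqrt{3\pi_n}.$$
Thus $s_n^2\le2\eta^2$ on the event $\{\pi_n\le1/12\}$, whose probability tends to one. As $\eta$ is arbitrary, the lemma follows. ∎

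**Lemma 3.** *If $P|m_0|^2<\infty$, then for almost every data sequence the conditional law of $\sqrt n(P_n^w-P_n)m_0$ converges to $\mathcal N(0,V)$.*

*Proof.* By the strong law, almost every data sequence satisfies $P_nm_0\to0$ and $P_n(m_0m_0^\top)\to V$, and hence also $\max_{j\le n}|m_0(O_j)|^2/n\to0$. Fix such a sequence and $t\in\mathbb R^p$, and put $a_j=n^{-1/2}t^\top\{m_0(O_j)-P_nm_0\}$. Then $\sum_ja_j=0$, $\sum_ja_j^2\to t^\top Vt$ and $\max_j|a_j|\to0$, so
$$E_W\exp\Big(\mathrm i\sum_ja_j\xi_j\Big)=\prod_j(1-\mathrm ia_j)^{-1}=\exp\Big\{-\tfrac12\sum_ja_j^2+O\Big(\sum_j|a_j|^3\Big)\Big\}\to e^{-t^\top Vt/2}.$$
Since $t^\top\sqrt n(P_n^w-P_n)m_0=\sum_ja_j\xi_j/\bar\xi_n$, Slutsky's lemma completes the proof. ∎

**Theorem 1** (Sabbagh and Stephens, 2026, Theorem 2). *Under Assumptions 1–6,*
$$\sqrt n(\hat\theta_n-\theta_0)=-M^{-1}\frac1{\sqrt n}\sum_{i=1}^nm_0(O_i)+o_{P_O}(1),\tag{4}$$
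$$\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)=-M^{-1}\sqrt n\sum_{i=1}^n\Big(w_{in}-\frac1n\Big)m_0(O_i)+o_{P_{OW}}(1).\tag{5}$$
*The law of $\sqrt n(\hat\theta_n-\theta_0)$ converges to $\mathcal N(0,\Sigma)$. Given $O_1,\ldots,O_n$, the law of the leading term in (5) converges to $\mathcal N(0,\Sigma)$ almost surely, and the law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converges to $\mathcal N(0,\Sigma)$ in probability.*

*Proof.* By the central limit theorem and Lemma 3, $\sqrt n\,P_nm_0$ and $\sqrt n\,P_n^wm_0$ are bounded in probability. Inserting Lemmas 1 and 2 into (3) and solving gives (4), together with
$$\sqrt n(\hat\theta_{n,BB}-\theta_0)=-M^{-1}\sqrt n\,P_n^wm_0+o_{P_{OW}}(1).$$
Subtracting (4) gives (5). The central limit theorem and Lemma 3 identify the limits of the two leading terms.

Finally, let $R_n$ be the remainder in (5). The bounded Lipschitz distance between the conditional laws of the left side of (5) and of its leading term is at most $E\{\min(|R_n|,2)\mid O_1,\ldots,O_n\}$. This tends to zero in mean. ∎

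The following sources underlie these steps. Lemma 1 is the familiar multiplier Glivenko–Cantelli property (Kosorok, 2008, Ch. 10), proved here by a standard approximation. The fourth-moment step in Lemma 2 is the argument of Paley and Zygmund (1932). It proves directly the part we need of the known fact that squares of a centred Donsker class obey a uniform weak law (van der Vaart and Wellner, 1996, Lemma 2.10.14). Lemma 3 is classical; Ray and van der Vaart (2021, §2.1) prove it by Lindeberg's theorem.

## 4. Discussion

### 4.1 Failure of Almost Sure Convergence

The remainder in (5) vanishes only in probability, so (5) does not imply almost sure convergence of the posterior. No other argument can establish it either, even if every consistency assumption holds almost surely.

**Proposition 1.** *There are a score and an estimator $\hat h$ satisfying Assumptions 1–6, with the convergences in Assumptions 1, 2 and 6 holding almost surely, such that for almost every data sequence the conditional law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ does not converge to $\mathcal N(0,\Sigma)$.*

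The proof is in section S.2. It uses a Donsker class whose envelope is not square integrable, the obstruction identified for Efron's bootstrap by Giné and Zinn (1990). The score has the form $\theta-B(O;h)$, so the example also applies to the almost sure assertion in Theorem 3 of Sabbagh and Stephens (2026).

### 4.2 Recovering Almost Sure Convergence

The variance calculation in Lemma 2 indicates what to add: the empirical mean square error of the fitted score should vanish along the data sequence.

**Proposition 2.** *Let Assumption 4 hold and let $P|m_0|^2<\infty$. Put $\tilde m=m(\cdot;\hat\theta_n,\hat h)$. Suppose that, for almost every data sequence,*
$$(\hat\theta_n,\hat h)\to(\theta_0,h_0),\qquad \hat\theta_{n,BB}\to\theta_0\ \text{ in }P_W\text{-probability},\qquad P_n|\tilde m-m_0|^2\to0.$$
*Then the conditional law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converges to $\mathcal N(0,\Sigma)$ almost surely.*

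*Proof.* Fix a data sequence for which these hypotheses and the conclusion of Lemma 3 hold, and for which the uniform convergence in Lemma 1 holds $P_W$-almost surely. By Fubini's theorem, almost every sequence qualifies. Expanding the weighted equation about $\hat\theta_n$ gives
$$0=\sqrt n\,P_n^w\tilde m+\{M+o_{P_W}(1)\}\sqrt n(\hat\theta_{n,BB}-\hat\theta_n).$$
Let $d=(\tilde m-m_0)-P_n(\tilde m-m_0)$. Since $P_n\tilde m=0$, we have $P_n^w\tilde m=(P_n^w-P_n)m_0+P_n^wd$. Since $P_nd=0$,
$$E_W|\sqrt n\,Q_nd|^2=P_n|d|^2\le P_n|\tilde m-m_0|^2\to0.$$
The result follows from (2), Lemma 3 and Slutsky's lemma. ∎

## Supplementary Material

### S.1 Probability Spaces

The data, the weights and the auxiliary signs are coordinates of a product space. Any internal randomization of $\hat h$ is counted with the data. The estimators, the fitted scores and $P\hat m$ are taken to be measurable.

A supremum that is not measurable, including $F$ in Lemma 1, is replaced by its least measurable majorant. Convergence of suprema thus has its usual outer meaning. Taking this majorant commutes with coordinate projections (van der Vaart and Wellner, 1996, §1.2). Selecting a subsample is a measurable map, so a measurable majorant evaluated at the subsample remains a measurable majorant. This justifies the subsample bounds in Lemmas 1 and 2.

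### S.2 Proof of Proposition 1

Let $O=(S,X)$, where $S$ is a fair sign independent of $X$, and $\Pr(X=j)=2^{-j}$ for $j\ge1$. Take $\Theta=\mathbb R$, $\mathcal H=\ell^1$, $\theta_0=0$ and $h_0=0$, and define
$$v_j=(2^j/j)^{1/2},\qquad g_j(O)=v_jS\,1\{X=j\},\qquad m(O;\theta,h)=\theta-S-\sum_{j\ge1}h_jg_j(O).$$
Then $Pm(\cdot;\theta,h)=\theta$ and $\dot m=1$. Assumptions 3, 4 and 6 hold trivially, and $\Sigma=1$.

*Assumption 5.* We have $P\{m(\cdot;0,h)-m_0\}^2=\sum_jh_j^2/j\le\|h\|_1^2$. For the Donsker property, fix $L\ge1$. Outside an event of probability at most $2/L$, no $i\le n$ has $2^{X_i}>Ln$, and then $P_ng_j=0$ whenever $2^j>Ln$. For the remaining $j$,
$$E(\sqrt n\,P_ng_j)^4\le3(Pg_j^2)^2+Pg_j^4/n\le(3+L)/j^2.$$
Markov's inequality therefore gives, for all $n$, $K\ge1$ and $\eta>0$,
$$\Pr\Big(\sup_{j>K}|\sqrt n\,P_ng_j|>\eta\Big)\le\frac2L+\frac{3+L}{K\eta^4}.$$
With $L=\sqrt K$, the bound tends to zero as $K\to\infty$. So the empirical process indexed by $\|h\|_1\le1$ is approximated in probability, uniformly in $h$ and $n$, by the process with the sum truncated at $j=K$. Each truncated process is finite-dimensional and tight. This gives asymptotic tightness, and the marginals converge by the central limit theorem. The class is therefore Donsker.

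*Assumptions 1 and 2.* Since $Ev_X^2=\sum_j1/j=\infty$, the series $\sum_n\Pr(v_X^2>rn)$ diverges for every $r\ge1$. Partition the positive integers into consecutive finite blocks so that these terms sum to at least one over the $r$th block, and put $C_n=r$ on that block. Then $C_n\uparrow\infty$, and the second Borel–Cantelli lemma gives
$$v_{X_n}^2>C_nn\quad\text{infinitely often, almost surely}.\tag{6}$$

Let $\hat h=C_n^{-1/4}e_{X_n}$, where $e_j$ is the $j$th unit vector. Then $\|\hat h\|_1=C_n^{-1/4}\to0$ deterministically. With $y_i=S_i+C_n^{-1/4}g_{X_n}(O_i)$, the unique roots are $\hat\theta_n=n^{-1}\sum_iy_i$ and $\hat\theta_{n,BB}=\sum_iw_{in}y_i$. Because $|y_i-S_i|\le C_n^{-1/4}v_{X_i}$ and $Ev_X<\infty$, the strong law and (2) show that both tend to zero almost surely.

*Non-convergence.* Put $b_{in}=(y_i-\hat\theta_n)/\sqrt n$, so that
$$\bar\xi_n\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)=\sum_{i=1}^nb_{in}\xi_i.$$
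Since $|y_n|=1+C_n^{-1/4}v_{X_n}$, (6) gives $\limsup_n|b_{nn}|=\infty$ almost surely. Fix such a data sequence. The characteristic function of $\sum_ib_{in}\xi_i$ at $1$ has modulus
$$\prod_{i=1}^n(1+b_{in}^2)^{-1/2}\le(1+b_{nn}^2)^{-1/2},$$
which tends to zero along a subsequence. If the conditional law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ converged to $\mathcal N(0,1)$, Slutsky's lemma would force this modulus to tend to $e^{-1/2}$, a contradiction. ∎

### S.3 Extension to other exchangeable weights

Sabbagh and Stephens (2026) remark that their theory extends beyond Dirichlet weights. The present argument does too, although Theorem 1 does not depend on this section.

Let the weights be exchangeable, non-negative, independent of the data, and of sum one. With $b_j=\sqrt n(w_{jn}-1/n)$, suppose that $\sum_jb_j^2\to c^2>0$ and $\max_j|b_j|\to0$ in probability. The first is one of the conditions of Præstgaard and Wellner (1993), and the second follows from their tail condition by a union bound. Theorem 1 then holds with conditional limit $\mathcal N(0,c^2\Sigma)$, after one change in each lemma.

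In Lemma 1, only convergence in probability is needed. List the observations by decreasing weight, breaking ties by index, and let $P_k'$ be the empirical measure of the first $k$. The reordered sample is still i.i.d. Summation by parts gives
$$P_n^w=\sum_{k=1}^nk\{w_{(k)}-w_{(k+1)}\}P_k',\qquad w_{(1)}\ge\cdots\ge w_{(n)}\ge w_{(n+1)}=0.$$
This is a convex combination, so
$$\|P_n^w\|_{\mathcal F}\le Kw_{(1)}\max_{k\le K}\|P_k'\|_{\mathcal F}+\max_{K<k\le n}\|P_k'\|_{\mathcal F}.$$
For fixed $K$, the first term vanishes in probability. By the Glivenko–Cantelli property, the second is small in probability for large $K$, uniformly in $n$.

In Lemma 2, condition on the data and the unordered weights. Then $\sum_jb_j\hat f(O_j)$ has mean zero and variance at most $n(n-1)^{-1}s_n^2\sum_jb_j^2$. The proof that $s_n\to0$ does not involve the weights.

In Lemma 3, condition in the same way and use the scalar permutation central limit theorem (Hájek, 1961). Suppose that arrays $u_i$ and $b_j$ each sum to zero, that $n^{-1}\sum_iu_i^2\sum_jb_j^2\to\sigma^2$, and that
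$$n^{-1}\sum_{i,j}u_i^2b_j^2\,1\{|u_ib_j|>\eta\}\to0\quad\text{for every }\eta>0.$$
The theorem states that $\sum_iu_ib_{\tau(i)}$ then converges in law to $\mathcal N(0,\sigma^2)$, where $\tau$ is a uniform permutation. For $u_i=t^\top\{m_0(O_i)-P_nm_0\}$, the displayed sum is at most
$$\Big(\sum_jb_j^2\Big)\,\frac1n\sum_iu_i^2\,1\Big\{|u_i|\max_j|b_j|>\eta\Big\}.$$
By the strong law and $P|m_0|^2<\infty$, this tends to zero in $P_W$-probability for almost every data sequence. The limiting variance is $\sigma^2=c^2t^\top Vt$.
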